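# Random phaseless sampling of causal signals with one sample per unit interval: a Lyapunov exponent perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Sun proved that two random unsigned samples per unit interval determine a nonseparable causal signal in a real shift-invariant space. We ask when one is enough. There are then exactly as many samples as coefficients, and no finite set of samples rules out any choice of signs. We attach to the generator $\varphi$ a number $h(\varphi)$, the sum of the positive Lyapunov exponents of a random companion matrix. For a class of generators that includes all piecewise analytic ones with the generalized Haar condition, one sample per unit interval determines each nonseparable causal signal with probability $1$ if and only if $h(\varphi)\ge\log 2$. For exponentially decaying signals the threshold shifts by an explicit amount. Below it, we compute the Hausdorff dimension of the sign sequences that remain possible for a typical signal. B-splines of every degree at least two meet the criterion, and the linear B-spline does not.

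**Index Terms.** Random phaseless sampling, shift-invariant space, causal signal, generalized Haar condition, Lyapunov exponent.

## I. Introduction

Phase retrieval asks for a signal, up to a unimodular factor, from the moduli of linear measurements. When the measurements are point values, the problem is called *phaseless sampling* (PLS). For real signals each sample has lost one sign, and the usual remedy is to oversample. This paper decides when no oversampling is needed in a shift-invariant space (SIS).

### A. Related work

Let $\varphi$ be bounded, measurable and real-valued, and let it vanish outside $(0,s)$ for an integer $s\ge2$. Put
$$V(\varphi)=\Big\{\sum_{k\in\mathbb Z}c_k\varphi(\cdot-k):\ c\in\ell^2,\ c_k\in\mathbb R\Big\}.$$
The set $V_{\rm ca}(\varphi)$ of *causal* signals is defined by $c_0\ne0$ and $c_k=0$ for $k<0$. A signal is *separable* if it is the sum of two nonzero elements of $V(\varphi)$ whose product vanishes.

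Sampling density above $2$ recovers real signals up to a sign in the bandlimited case (Thakur [1]) and for generators of Gaussian type (Gröchenig [2], Romero [3]). Chen, Cheng, Sun and Wang [4] treated nonseparable signals for compactly supported generators. W. Sun [5] characterized the sets that recover all nonseparable splines, and these sets have density at least $2$. He also showed that recovering almost every spline on a bounded interval takes at least one more sample than the dimension. Fickus, Mixon, Nelson and Wang [6] obtained the same count for frames and related it to subset sums.

The closest work is that of Li and Sun [7]. Write $m=s-1$ and $p_j(t)=\varphi(t+j)$ for $0\le j\le m$ and $t\in(0,1)$. They call $\varphi$ a *GHC-generator* (for generalized Haar condition) if every nontrivial linear combination of the $p_j$ is nonzero almost everywhere. They prove that each nonseparable $f\in V_{\rm ca}(\varphi)$ is then determined, with probability $1$, by one random sample in $(0,1)$ and two in every later unit interval.

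### B. Motivation

**1) One sample per interval leaves every sign free.** In the recursion of [7], the first sample in $(n,n+1)$ leaves two candidates for $c_n$, and the second sample selects one. Discard the second sample, so that the data are
$$|f(x_n)|,\qquad x_n=n+t_n,\quad n\ge0,\tag{1}$$
with $t_n$ independent and uniform on $(0,1)$. We say that (1) *determines* $f$ if $\pm f$ are the only elements of $V_{\rm ca}(\varphi)$ with these data. As in [7], the exceptional null event may depend on $f$.

Put $q=(p_1,\dots,p_m)/p_0$ and $C_n=(c_{n-1},\dots,c_{n-m})$. Then
$$f(x_n)=p_0(t_n)b_n,\qquad b_n:=c_n+q(t_n)\cdot C_n .\tag{2}$$
For any $\sigma\in\{\pm1\}^{\mathbb N_0}$, set $a_n=0$ for $n<0$ and
$$a_n=\sigma_nb_n-q(t_n)\cdot X_n,\qquad X_n=X_n^\sigma:=(a_{n-1},\dots,a_{n-m}).\tag{3}$$
Then $g^\sigma=\sum_k a_k\varphi(\cdot-k)$ is the unique causal series with $g^\sigma(x_n)=\sigma_nf(x_n)$ for all $n$. Thus every finite string of signs is consistent with the corresponding samples.

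**2) New perspective: finite energy as the missing sample.** The only constraint left is $(a_n)\in\ell^2$. We call $\sigma$ *admissible* if it holds. The signals sharing the data (1) are exactly the $g^\sigma$ with $\sigma$ admissible. In vector form, (3) reads
$$X_{n+1}=A(t_n)X_n+\sigma_nb_ne_1,\qquad A(t)y:=(-q(t)\cdot y,\ y_1,\dots,y_{m-1}).\tag{4}$$
A wrong sign creates an error, which the matrices $A(t_n)$ may amplify. Later signs supply one bit per step with which to hold that error down.

**Definition I.1.** A GHC-generator is *regular* if $\log|p_0|$ and $\log|p_m|$ are integrable, and $u(t_0)/v(t_0)$ has a probability density whenever $u,v\in\operatorname{span}\{p_j\}$ are linearly independent.

The GHC already implies that these ratios have no atoms. Since $\|A\|\le1+|q|$ and $|\det A|=|p_m/p_0|$, regularity makes $\log\|A^{\pm1}\|$ integrable. So the products $A(t_{n-1})\cdots A(t_0)$ have Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_m$. Set
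$$h=h(\varphi):=\sum_{\lambda_i>0}\lambda_i .$$

**Theorem I.2.** *Let $\varphi$ be a regular GHC-generator. Each nonseparable $f\in V_{\rm ca}(\varphi)$ is determined by (1) with probability $1$ if and only if $h(\varphi)\ge\log2$.*

Comparing a bit rate with a volume growth rate is the idea behind the data-rate theorem of control theory [8], [9]. Peres, Simon and Solomyak [10] found the threshold $\log2$, including the critical case, for the Lebesgue measure of sets of subsums of products of i.i.d. scalars. We use these ideas, together with random-translation estimates in the spirit of [11] and the slicing method of [12]. Our problem has two further features: the one prescribed value $0$ must be attained by a matrix-weighted series, and its terms are tied to the signal.

### C. Typical regular GHC-generators

Suppose the $p_j$ are linearly independent and analytic on a neighborhood of $[0,1]$. Their zeros have finite order, and each ratio $u/v$ is a nonconstant meromorphic function. Hence $\varphi$ is regular. This covers the B-splines and the real chirp generators of [7].

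For $s=2$ we have $h=\max\{0,\int_0^1\log|p_1/p_0|\}$. For instance, let $B_2$ be the hat function and $\gamma>0$. The generator $\gamma^xB_2(x)$ has $\lambda_1=\log\gamma$, so it meets the criterion exactly when $\gamma\ge2$.

### D. Contributions

For a decay rate $\beta\ge0$ define
$$d=\#\{i:\ \lambda_i\ge0,\ \lambda_i+\beta>0\},\qquad H(\beta)=h+d\beta .$$

(i) If $H(\beta)\ge\log2$, then (1) almost surely determines each nonseparable causal signal with $c_n=o(e^{-\beta n})$ (Theorem II.2).

(ii) If $\beta>0$ and $H(\beta)<\log2$, then for a typical signal of decay rate $\beta$ the admissible sign sequences have Hausdorff dimension $1-H(\beta)/\log2$ (Theorem III.1).

(iii) B-splines of degree at least two have $h\ge\log4$. For linear splines the critical decay is $2^{-n}$. There is also a criterion without causality (Section IV).

### E. Organization

Sections II and III treat the two sides of the threshold, and Section IV gives applications. Section V concludes. The longer lemmas are proved in the Appendix. Throughout, $\varphi$ is a regular GHC-generator.

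## II. Random PLS of causal signals at and above the threshold

### A. Preliminaries

The following description of nonseparability is known (cf. [4, Theorem II.6] and [7]).

**Lemma II.1.** *A signal is separable if and only if $m$ consecutive zero coefficients lie between two nonzero ones.*

*Proof.* Given such a gap, split the series there. Conversely, let $f=f_1+f_2$ with $f_1f_2\equiv0$ and both terms nonzero. On each $(n,n+1)$ one term vanishes on a set of positive measure. By the GHC, its coefficients with indices $n-m,\dots,n$ vanish. So the supports of the two coefficient sequences are more than $m$ apart, which gives a gap. ∎

Extend $(t_n)$ to an i.i.d. sequence on $\mathbb Z$, and let $T$ be the shift. Write $A_n=A(t_n)$ and $A_{n,k}=A_{k-1}\cdots A_n$. Fix $\beta$, and hence $d$.

Let $E_n$ be the space of vectors whose exponential growth rate under $A_{n,k}$, as $k\to\infty$, is at most $\lambda_{d+1}$. Here $E_n=\{0\}$ if $d=m$. Let $P_n$ be the orthogonal projection onto $F_n=E_n^\perp$, and put
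$$Q_{n,k}=P_kA_{n,k}|_{F_n}:F_n\to F_k,\qquad J_{n,k}=|\det Q_{n,k}|.$$
We use the multiplicative ergodic theorem with its tempered estimates [13, Chapters 3 and 4], in the following form.

**(O1)** $F_n$ has dimension $d$ and is a measurable function of $(t_j)_{j\ge n}$. Also $A_nE_n=E_{n+1}$, so $P_kA_{n,k}=Q_{n,k}P_n$.

**(O2)** $\log J_{0,N}$ is the Birkhoff sum of $\log J_{0,1}$, an integrable function with mean $h$.

**(O3)** Almost surely, for each $\eta>0$ there is $M$ such that for all $0\le n\le k$,
$$\|Q_{n,k}^{-1}\|\le Me^{-\lambda_d(k-n)+\eta k},\qquad \|A_{n,k}|_{E_n}\|\le Me^{\lambda_{d+1}(k-n)+\eta k}.$$

Estimates on a zero space are void. Integrability also gives $\log(1+|q(t_n)|)=o(n)$ almost surely. Finally, we need Atkinson's recurrence theorem [14].

**(A)** If $\psi$ is integrable with mean zero and $\Omega'$ is an event, then for almost every $\omega\in\Omega'$ there are infinitely many $N\ge1$ with $T^N\omega\in\Omega'$ and $|\sum_{j<N}\psi(T^j\omega)|<1$.

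### B. Phase decoding and coefficient recovery with pruning

The recursion of [7] keeps one candidate at each step. We keep a list.

**Approach II-B.**

*Input:* the data (1) and a number $M\ge\|c\|_2$.

*Step 0:* Start with the one-term string $a_0=|f(x_0)/p_0(t_0)|$.

*Step $n$:* Extend every string in the list by each of the values
$$a_n=\pm|f(x_n)|/p_0(t_n)-q(t_n)\cdot(a_{n-1},\dots,a_{n-m}).$$
Delete the strings whose Euclidean norm exceeds $M$.

*Output after step $n$:* the longest initial segment common to all strings in the list.

### C. Random phaseless sampling for $V_{\rm ca}(\varphi)$

**Theorem II.2.** *Let $\beta\ge0$ and $H(\beta)\ge\log2$. Each nonseparable $f\in V_{\rm ca}(\varphi)$ with $c_n=o(e^{-\beta n})$ is determined by (1) with probability $1$.*

For $\beta=0$ the decay hypothesis is automatic. The proof is in Section II-E.

**Proposition II.3.** *Under the same hypotheses, with probability $1$ the outputs of Approach II-B are initial segments of $\operatorname{sgn}(c_0)c$, and their lengths tend to infinity.*

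Thus $f$ is recovered exactly on any bounded interval, up to a sign, after finitely many steps. The proof is in Section II-F.

### D. Some lemmas for proving Theorem II.2

On $\Sigma_n=\{\pm1\}^{\{n,n+1,\dots\}}$ define
$$\Pi_n(\sigma)=\sum_{k\ge n}\sigma_kw_{n,k},\qquad w_{n,k}=b_kP_nA_{n,k+1}^{-1}e_1=b_kQ_{n,k+1}^{-1}P_{k+1}e_1 .$$
Put $R_n=\sum_{k\ge n}|w_{n,k}|$ and $K_n=\Pi_n(\Sigma_n)\subset F_n$. These objects depend only on $(t_j)_{j\ge n}$ and $(c_j)_{j\ge n-m}$. Volume in $F_n$ means $d$-dimensional Lebesgue measure.

The first lemma turns admissibility into $d$ linear equations.

**Lemma II.4.** *Suppose $\limsup n^{-1}\log|c_n|\le-\beta$. With probability $1$ the following hold.*

*(a) The sums $R_n$ are finite, and $R_n\le e^{-\beta n+o(n)}$.*

*(b) Every admissible $\sigma$ satisfies $\Pi_n(\sigma)=-P_nX^\sigma_n$ for all $n$.*

*(c) If $\beta>0$, every $\sigma$ satisfying this equation for one $n$ is admissible.*

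**Lemma II.5.** *If $H(\beta)\ge\log2$ and $c_n=o(e^{-\beta n})$, then almost surely every $K_n$ has volume zero.*

These two lemmas are proved in Sections VI-A and VI-B. The next one shows that a single wrong sign spreads the state in all directions.

**Lemma II.6.** *Fix $\sigma$ with $\sigma_0=\dots=\sigma_{k-1}=1$ and $\sigma_k=-1$, and suppose $C_k\ne0$. Then $(a_k,\dots,a_n)$ has a density for every $n\ge k$. In particular, $X_{k+m}^\sigma$ has a density on $\mathbb R^m$.*

*Proof.* We have $X_k=C_k$. By (2) and (3),
$$a_n=\sigma_nc_n+q(t_n)\cdot y_n,\qquad y_n=\sigma_nC_n-X_n .$$
Here $y_k=-2C_k\neq0$. For $n>k$, the vector $y_n$ is a function of $(a_k,\dots,a_{n-1})$ and is independent of $t_n$. Its first entry $\sigma_nc_{n-1}-a_{n-1}$ is almost surely nonzero, by induction. By regularity, $q(t_n)\cdot y$ has a density for each $y\ne0$. So $a_n$ has a conditional density given $(a_k,\dots,a_{n-1})$, and Fubini's theorem completes the induction. ∎

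### E. Proof of Theorem II.2

Fix $k\ge1$ with $C_k\ne0$, and put $n=k+m$. Fix a string $(\sigma_0,\dots,\sigma_{n-1})$ whose first minus sign is at $k$. The vector $X_n^\sigma$ depends only on this string and on $t_k,\dots,t_{n-1}$. It has a density by Lemma II.6.

The set $\{y\in\mathbb R^m:-P_ny\in K_n\}$ depends only on $(t_j)_{j\ge n}$, and it is null by Lemma II.5. By independence, $-P_nX_n^\sigma\notin K_n$ almost surely. By Lemma II.4(b), no continuation of the string is admissible. There are countably many such strings, so with probability $1$ this holds for all of them.

Now let $g\in V_{\rm ca}(\varphi)$ have the same data as $f$. After a change of sign, $g=g^\sigma$ with $\sigma_0=1$, and we may take $\sigma_j=1$ wherever $f(x_j)=0$. Suppose $\sigma$ has a first minus sign, at $k$. Then $b_k\ne0$. If $C_k=0$, this forces $c_k\neq0$, and since $c_0\ne0$, Lemma II.1 makes $f$ separable. Hence $C_k\ne0$, and $\sigma$ is not admissible, a contradiction. Therefore $g=f$. ∎

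### F. Proof of Proposition II.3

Initial segments of $\operatorname{sgn}(c_0)c$ are never deleted, which gives the first assertion. Suppose the output lengths stay bounded. Then some wrong string has surviving extensions of every length. König's lemma gives an infinite extension with $\ell^2$ norm at most $M$. It defines a causal signal other than $\pm f$ with the data (1), contrary to Theorem II.2. ∎

## III. Random PLS of causal signals below the threshold

### A. The dimension of the ambiguity

A *Gaussian signal of rate* $\beta>0$ has coefficients $c_n=e^{-\beta n}\xi_n$ for $n\ge0$. The $\xi_n$ are independent standard normal variables, independent of $(t_n)$. Almost surely this signal is causal and nonseparable, and it satisfies the hypothesis of Lemma II.4.

Give sign sequences the metric $\operatorname{dist}(\sigma,\sigma')=2^{-\min\{j:\sigma_j\ne\sigma'_j\}}$. Let $\mathcal A_k$ be the set of admissible $\sigma$ with $\sigma_0=\dots=\sigma_k=1$.

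**Theorem III.1.** *Let $\beta>0$ and $H(\beta)<\log2$, and let $f$ be a Gaussian signal of rate $\beta$. With probability $1$,*
$$\dim_H\mathcal A_k=1-\frac{H(\beta)}{\log2}\qquad\text{for every }k\ge0 .$$
*The signals $g^\sigma$, $\sigma\in\mathcal A_k$, are distinct, causal and nonseparable. They have the data (1) and coincide with $f$ on $(-\infty,k+1]$.*

In particular, no finite number of additional samples restores uniqueness.

### B. Some lemmas for proving Theorem III.1

**Lemma III.2.** *Let $f$ be a Gaussian signal of rate $\beta$ and let $k\ge m$. For $\delta=(\delta_0,\dots,\delta_{\ell-1})\in\mathbb R^\ell$ with at least $m$ nonzero entries, put*
$$V_{k,\delta}=\sum_{j=0}^{\ell-1}\delta_jb_{k+j}A_{k,k+j+1}^{-1}e_1 .$$
*Given $(t_n)$ and $(c_i)_{i\ge k+\ell-m}$, this vector is Gaussian with covariance $e^{-2\beta k}\Gamma_\delta(t_k,\dots,t_{k+\ell-1})$. The matrix function $\Gamma_\delta$ does not depend on $k$ and is positive definite almost everywhere.*

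The next lemma is a form of the standard slicing argument [12, Chapter 10].

**Lemma III.3.** *Let $\Pi:\Sigma_n\to\mathbb R^d$ be continuous and let $\alpha>0$. Suppose a probability measure $\mu$ on $\Sigma_n$ satisfies*
$$\liminf_{r\to0}\ r^{-d}\iint_{|\Pi\sigma-\Pi\sigma'|\le2r}\operatorname{dist}(\sigma,\sigma')^{-\alpha}\,d\mu(\sigma)\,d\mu(\sigma')<\infty .\tag{5}$$
*Then $\dim_H\Pi^{-1}(x)\ge\alpha$ for all $x$ in a set of positive volume.*

The proofs are in Sections VI-C and VI-D.

### C. Proof of Theorem III.1

Almost surely every $c_n$ and every $f(x_n)$, $n\ge0$, is nonzero. So distinct $\sigma$ give distinct $g^\sigma$. Apply Lemma II.6, conditionally on $c$, to the countably many finite strings that start with $+1$. It shows that almost surely $a_n\ne0$ for all $n\ge0$ and all $\sigma$ with $\sigma_0=1$. Lemma II.1 then gives nonseparability. The agreement with $f$ follows from (3).

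It remains to compute the dimension. If $d=0$, then $H(\beta)=0$ and every $\sigma$ is admissible by Lemma II.4(c). So assume $d\ge1$. Write $H=H(\beta)$ and $D=1-H/\log2$.

**Step 1: the upper bound.** Condition on $c$ and fix $n$. For $x\in F_n$, let $M_N(x)$ count the strings $(\sigma_n,\dots,\sigma_{N-1})$ that have a continuation in $\Pi_n^{-1}(x)$. A given string is counted only when $x$ lies in a certain translate of $Q_{n,N}^{-1}K_N$. By (O2) and Lemma II.4(a),
$$\int_{F_n} M_N(x)\,dx\le2^N(2R_N)^d/J_{n,N}\le e^{(\log2-H)N+o(N)} .$$
For each $\eta>0$, the series $\sum_Ne^{-(\log2-H+\eta)N}M_N(x)$ is therefore finite almost everywhere. Hence $\dim_H\Pi_n^{-1}(x)\le D$ outside a null set that depends only on $c$ and $(t_j)_{j\ge n}$.

Take a string of length $n=k+m$ whose first minus sign is at $k\ge1$. As in Section II-E, the point $-P_nX_n^\sigma$ almost surely avoids this null set. By Lemma II.4(b), the admissible continuations of the string have dimension at most $D$. A countable union gives $\dim_H\mathcal A_0\le D$.

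**Step 2: many fibers are large.** Fix $0<\alpha<D$ and $n\ge m$. We show that
$$\Lambda_n=\{x\in F_n:\dim_H\Pi_n^{-1}(x)\ge\alpha\}$$
almost surely has positive volume. This set is Borel, because dimension is a Borel function of a compact set [15].

Greedy selection, as in Gilbert's bound, gives a set $\mathcal W\subset\{\pm1\}^\ell$ whose words differ pairwise in at least $m$ places, with $\#\mathcal W\ge2^\ell/(\ell+1)^{m-1}$. Cut $\{n,n+1,\dots\}$ into blocks of length $\ell$, starting at $k_i=n+i\ell$. Call the $i$th block *good* if
$$\Gamma_{w-w'}(t_{k_i},\dots,t_{k_i+\ell-1})\ge\tau I\quad\text{for all distinct }w,w'\in\mathcal W .$$
Blocks are good independently, with a probability $p$ that tends to $1$ as $\tau\to0$ by Lemma III.2. Since $H+\alpha\log2<\log2$, we can choose $\ell$ and then $\tau$ so that
$$\kappa:=\frac p\ell\log\#\mathcal W>H+\alpha\log2 .$$

Let $\mu$ be the product measure that is uniform on $\mathcal W$ in good blocks and selects $(1,\dots,1)$ in the other blocks. It depends on $(t_j)$ but not on $c$. Fix a typical $(t_j)$. By the law of large numbers, two independent $\mu$-sequences agree before $k_i$ with probability $e^{-\kappa k_i+o(k_i)}$.

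Suppose $\sigma,\sigma'$ in the support of $\mu$ first differ in the block starting at $k=k_i$. That block is good, and $\operatorname{dist}(\sigma,\sigma')\ge2^{-k-\ell}$. If $\delta$ is their difference on the block, then
$$\Pi_n(\sigma)-\Pi_n(\sigma')=Q_{n,k}^{-1}P_kV_{k,\delta}+\sum_{j\ge k+\ell}(\sigma_j-\sigma_j')w_{n,j}.$$
The last sum involves only the $c_j$ with $j\ge k+\ell-m$. By Lemma III.2, the left side, as a random function of $c$, has a density on $F_n$ bounded by
$$(2\pi\tau)^{-d/2}e^{d\beta k}J_{n,k}=e^{Hk+o(k)} .$$
So the expectation over $c$ of the expression in (5), with $\Pi=\Pi_n$, is at most a constant times
$$\sum_ie^{(H+\alpha\log2-\kappa)k_i+o(k_i)}<\infty,$$
uniformly in $r$. Fatou's lemma and Lemma III.3 give $\operatorname{vol}\Lambda_n>0$ almost surely.

**Step 3: a wrong string reaches a large fiber.** For $k\ge m$, take the string of $k$ plus signs followed by $m$ minus signs. Then $X_k=C_k$. By (4), $X_{j+1}+C_{j+1}=A_j(X_j+C_j)$ for $k\le j<k+m$. Hence
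$$X_{k+m}=2A_{k,k+m}C_k-C_{k+m}.$$
Consider the event
$$\mathfrak E_k=\{P_{k+m}(C_{k+m}-2A_{k,k+m}C_k)\in\Lambda_{k+m}\}.$$
Both $C_{k+m}$ and $\Lambda_{k+m}$ are functions of $(t_j)$ and $(c_j)_{j\ge k}$. The vector $C_k$ is a nondegenerate Gaussian independent of these variables. Step 2 therefore gives $\mathbb P(\mathfrak E_k)>0$.

Multiplying all coefficients by $e^{\beta k}$ does not change $\mathfrak E_k$. So its indicator is one fixed function of the shifted i.i.d. sequence $(t_{k+j},\xi_{k-m+j})_{j\ge0}$. By the ergodic theorem, almost surely $\mathfrak E_k$ occurs for infinitely many $k$.

On $\mathfrak E_k$, Lemma II.4(c) gives $\dim_H\mathcal A_{k-1}\ge\alpha$. The sets $\mathcal A_k$ decrease, so all of them have dimension at least $\alpha$. Let $\alpha$ increase to $D$ along a sequence. ∎

**Remark III.4.** The Gaussian signal cannot be replaced by an arbitrary signal of the same decay. Take $s=2$, $p_0=1$ and $p_1(t)=-(1+t)$, so that $h=2\log2-1<\log2$. Let $c_n=e^{-\beta n}$, with $\beta>0$ small enough that $H(\beta)<\log 2$. Then $w_{0,0}>0$, while $w_{0,k}<0$ for $k\ge1$. Also $\sum_kw_{0,k}=0$ by Lemma II.4(b). Only constant sequences solve $\Pi_0(\sigma)=0$, so this signal is determined.

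### D. Proof of Theorem I.2

If $h\ge\log2$, apply Theorem II.2 with $\beta=0$. If $h<\log2$, then $H(\beta)<\log2$ for small $\beta>0$. By Theorem III.1 and Fubini's theorem, almost every Gaussian signal of that rate is nonseparable and, with probability $1$, not determined by (1). ∎

## IV. Splines and noncausal signals

### A. B-splines

Let $B_s$ be the cardinal B-spline of degree $m=s-1$ supported on $[0,s]$.

**Theorem IV.1.** *We have $h(B_2)=0$. For $m\ge2$,*
$$h(B_s)\ge m\log m-(m-1)\log(m-1)\ge\log4 .$$
*Hence (1) almost surely determines each nonseparable causal spline of degree at least two.*

*Proof.* For $m=1$ we have $\lambda_1=\int_0^1\log\frac{1-t}{t}\,dt=0$. Let $m\ge2$ and $g=\sum a_kB_s(\cdot-k)$.

The $p_j$ form a basis of the polynomials of degree at most $m$, and $p_0(x)=x^m/m!$. So $(a_{-1},\dots,a_{-m})$ corresponds, by a fixed linear isomorphism, to the Taylor coefficients $u_j=g^{(j)}(0)/j!$ for $0\le j<m$. Since $g\in C^{m-1}$, the same isomorphism takes $(a_0,\dots,a_{1-m})$ to the Taylor coefficients at $1$.

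The matrix $A(t)$ maps the first of these coefficient vectors to the second under the condition $g(t)=0$. That condition gives
$$g(x)=\sum_{j<m}u_j\,(x^j-t^{j-m}x^m),\qquad 0\le x\le1 .$$
Expanding at $x=1$, we see that $A(t)$ is conjugate, by a constant matrix, to $-G(t)$, where
$$G_{ij}(t)=\binom mi t^{j-m}-\binom ji>0,\qquad0\le i,j<m .$$
For positive matrices, a diagonal entry of a product is at least the product of the corresponding diagonal entries. Since $G_{m-1,m-1}(t)=(m-t)/t$,
$$\lambda_1\ge\int_0^1\log\frac{m-t}{t}\,dt=m\log m-(m-1)\log(m-1).$$
The right side increases with $m$ and equals $\log4$ at $m=2$. ∎

For $B_2$ we have $H(\beta)=\beta$, so Theorems II.2 and III.1 give the following.

**Corollary IV.2.** *Each nonseparable causal linear spline with $c_n=o(2^{-n})$ is determined by (1) with probability $1$. If $c_n=\rho^n\xi_n$ with $1/2<\rho<1$, the admissible sign sequences almost surely have dimension $1+\log_2\rho$.*

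### B. Noncausal signals

The reflection $\varphi^*=\varphi(s-\cdot)$ is again a regular GHC-generator. We now sample at $x_n$ for all $n\in\mathbb Z$, and ask for uniqueness in $V(\varphi)$.

**Corollary IV.3.** *Suppose $\min\{h(\varphi),h(\varphi^*)\}\ge\log2$. Then each nonseparable $f\in V(\varphi)$ is determined up to a sign, with probability $1$, by its moduli at the $x_n$ and at $2s-2$ further independent uniform points of $(0,1)$. If the minimum is less than $\log2$, there is a nonseparable signal for which, almost surely, no finite set of additional samples suffices.*

*Proof.* The second assertion follows from Theorem III.1, applied to $\varphi$ or $\varphi^*$.

For the first, let $g$, with coefficients $a_j$, have the same data as $f$. One of $f\pm g$ vanishes at $s$ of the $2s-1$ points in $(0,1)$. By the GHC, almost surely no nonzero element of $\operatorname{span}\{p_j\}$ does so. After a change of sign, $a_j=c_j$ for $-m\le j\le0$.

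Let $f_+,g_+$ be the parts of the two series with $j\ge-m$. They coincide on $(-\infty,1)$, and they equal $f,g$ on $(0,\infty)$. So they have the same unsigned samples. Since $p_0(t_n)\neq0$, either both vanish or their first nonzero coefficients have the same index. Lemma II.1 and a shift of Theorem II.2 give $g_+=\pm f_+$. By reflection, the parts with $j\le0$ satisfy $g_-=\pm f_-$.

If some $c_j$ with $-m\le j\le0$ is nonzero, both signs are $+$. Otherwise one of $f_\pm$ vanishes, by Lemma II.1. In either case $g=\pm f$. ∎

B-splines are symmetric, so the first assertion applies to them in every degree at least two.

## V. Conclusion

For a regular real GHC-generator, the second sample per interval in [7] can be dropped exactly when $h(\varphi)\ge\log2$ (Theorem I.2). Exponential decay replaces $h$ by $H(\beta)$ (Theorem II.2). Below that threshold, a typical signal leaves a set of sign sequences of dimension $1-H(\beta)/\log2$ (Theorem III.1).

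These results concern exact data. We have not bounded the delay or the noise sensitivity of Approach II-B. The corresponding question for complex generators, with two samples per interval, leads to a nonlinear recursion and is not settled here.

## VI. Appendix

### A. Proof of Lemma II.4

If $d=0$, parts (a) and (b) are trivial, so assume $d\ge1$ in those parts.

(a) By (2), $|b_k|\le e^{-\beta k+o(k)}$. For $0<2\eta<\lambda_d+\beta$, (O3) gives
$$R_n\le M'\sum_{k\ge n}e^{-\beta k-\lambda_d(k-n)+2\eta k}\le M''e^{-(\beta-2\eta)n}.$$

(b) By (4), $X_n=\sum_{k<n}\sigma_kb_kA_{k+1,n}e_1$. With (O1) this gives
$$Q_{0,n}\Pi_0(\sigma)=P_nX_n^\sigma+\Pi_n(\sigma).\tag{6}$$
So the equation in (b) holds for one $n$, or for all $n$, exactly when $\Pi_0(\sigma)=0$. Let $\sigma$ be admissible.

If $\beta=0$, then $\lambda_d>0$ and the right side of (6) has norm at most $e^{o(n)}$. Applying $Q_{0,n}^{-1}$ and (O3) gives $\Pi_0(\sigma)=0$.

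If $\beta>0$, the right side of (6) is square summable. It therefore suffices to show that
$$Z_n=\Big\{v\in F_n:\sum_{N\ge n}|Q_{n,N}v|^2<\infty\Big\}$$
is almost surely $\{0\}$. These subspaces are measurable and $Q_{n,n+1}Z_n=Z_{n+1}$. By ergodicity their dimension $r$ is constant.

Suppose $r\ge1$, and let $\psi$ be the logarithm of the Jacobian of $Q_{0,1}|_{Z_0}$. It is integrable because $\|Q_{0,1}^{\pm1}\|\le\|A_0^{\pm1}\|$. Its Birkhoff sums $S_N$ tend to $-\infty$, by the definition of $Z_0$. On the other hand, $\lambda_d\ge0$ gives
$$S_N\ge-r\log\|Q_{0,N}^{-1}\|\ge-o(N).$$
Thus $\psi$ has mean zero, and $S_N\to-\infty$ contradicts (A).

(c) By (6) and (a), $Y_n=P_nX_n=-\Pi_n(\sigma)$ satisfies $|Y_n|\le e^{-\beta n+o(n)}$. If $d=m$ we are done. Otherwise put $U_n=X_n-Y_n\in E_n$. Then $U_0=0$ and
$$U_{n+1}=A_nU_n+v_n,\qquad v_n=A_nY_n+\sigma_nb_ne_1-Y_{n+1}.$$
Here $v_n\in E_{n+1}$ and $|v_n|\le e^{-\beta n+o(n)}$. Since $\beta>0$, we have $\lambda_{d+1}<0$. By (O3), $U_N=\sum_{n<N}A_{n+1,N}v_n$ decays exponentially. Hence so does $X_N$. ∎

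### B. Proof of Lemma II.5

The hypothesis forces $d\ge1$. Put
$$\varepsilon_N=\sup_{k\ge N}e^{\beta k}(|c_k|+|C_k|),\qquad \Theta_N=\sum_{k\ge N}e^{-\beta(k-N)}(1+|q(t_k)|)\,\|Q_{N,k+1}^{-1}\|.$$
Then $\varepsilon_N\to0$ and $R_N\le\varepsilon_Ne^{-\beta N}\Theta_N$. Moreover $\Theta_N=\Theta_0\circ T^N$, and $\Theta_0$ is almost surely finite by (O3), since $\lambda_d+\beta>0$.

The set $K_0$ is a union of $2^N$ translates of $Q_{0,N}^{-1}K_N$. Since $\log2-d\beta\le h$,
$$\operatorname{vol}K_0\le2^N(2R_N)^d/J_{0,N}\le(2\varepsilon_N\Theta_N)^d\exp(hN-\log J_{0,N}).$$
Apply (A) with $\psi=\log J_{0,1}-h$ and $\Omega'=\{\Theta_0\le L\}$. Almost surely on $\Omega'$, the last bound is at most $e\,(2L\varepsilon_N)^d$ for infinitely many $N$. Letting $L$ run through the positive integers gives $\operatorname{vol}K_0=0$ almost surely. Finally, $K_0$ contains a translate of $Q_{0,n}^{-1}K_n$, so each $K_n$ is null. ∎

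### C. Proof of Lemma III.2

Under the conditioning, $(b_k,\dots,b_{k+\ell-1})$ is an affine function of $(c_{k-m},\dots,c_{k+\ell-m-1})$. By (2), its linear part is triangular, with diagonal entries $p_m(t_{k+j})/p_0(t_{k+j})\neq0$. So it is a nondegenerate Gaussian vector, and the covariance of $V_{k,\delta}$ has the stated form.

It remains to show that for $k\le n_1<\dots<n_m$, the vectors $A_{k,n_i+1}^{-1}e_1$ almost surely span $\mathbb R^m$. For $k\le n\le n_m+1$ let
$$W_n=\operatorname{span}\{A_{n_i+1,n}e_1:\ n_i<n\},\qquad r_n=\#\{i:n_i<n\}.$$
The space $W_n$ is independent of $t_n$. We claim that, almost surely, projection onto the first $r_n$ coordinates is a bijection from $W_n$ to $\mathbb R^{r_n}$. This is trivial while $r_n=0$. Assume it for some $n\le n_m$, and write $r=r_n$.

- If $n$ is one of the $n_i$, then $W_{n+1}=A_nW_n+\mathbb Re_1$. The first $r+1$ coordinates of $A_ny+ze_1$ are $(z-q(t_n)\cdot y,\ y_1,\dots,y_r)$, and the claim follows.
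- Otherwise $W_{n+1}=A_nW_n$, and we may assume $r\ge1$. The first $r$ coordinates of $A_ny$ are $(-q(t_n)\cdot y,\ y_1,\dots,y_{r-1})$. The vectors $y\in W_n$ with $y_1=\dots=y_{r-1}=0$ form a line independent of $t_n$. By the GHC, $q(t_n)$ is almost surely not orthogonal to this line. So the projection is again injective, hence bijective.

Thus $W_{n_m+1}=\mathbb R^m$. Apply $A_{k,n_m+1}^{-1}$ to finish. ∎

### D. Proof of Lemma III.3

Let $\mu_{x,r}$ be the restriction of $\mu$ to $\{\sigma:|\Pi\sigma-x|\le r\}$, divided by the volume of a ball of radius $r$. Let $I(x,r)$ be its $\alpha$-energy, the double integral of $\operatorname{dist}^{-\alpha}$. By Fubini's theorem and (5), $\int I(x,r_i)\,dx$ is bounded along some sequence $r_i\to0$.

Since $\operatorname{dist}\le1$, the total mass satisfies $\|\mu_{x,r}\|^2\le I(x,r)$. So the ball averages of $\Pi_*\mu$ are bounded in $L^2$ along $r_i$. It follows that $\Pi_*\mu$ has a density $\rho$, and $\|\mu_{x,r_i}\|\to\rho(x)$ almost everywhere.

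By Fatou's lemma, for almost every $x$ with $\rho(x)>0$, a subsequence of $\mu_{x,r_i}$ has bounded energy. Any weak limit of that subsequence has mass $\rho(x)$, is carried by $\Pi^{-1}(x)$, and has finite $\alpha$-energy. Hence $\dim_H\Pi^{-1}(x)\ge\alpha$. ∎

## References

[1] G. Thakur, "Reconstruction of bandlimited functions from unsigned samples," *J. Fourier Anal. Appl.* 17, 2011.

[2] K. Gröchenig, "Phase-retrieval in shift-invariant spaces with Gaussian generator," *J. Fourier Anal. Appl.* 26, 2020.

[3] J. L. Romero, "Sign retrieval in shift-invariant spaces with totally positive generator," arXiv:2005.08678.

[4] Y. Chen, C. Cheng, Q. Sun and H. Wang, "Phase retrieval of real-valued signals in a shift-invariant space," arXiv:1603.01592.

[5] W. Sun, "Local and global phaseless sampling in real spline spaces," arXiv:1705.00836.

[6] M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang, "Phase retrieval from very few measurements," *Linear Algebra Appl.* 449, 2014.

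[7] Y. Li and W. Sun, "Random phaseless sampling for causal signals in shift-invariant spaces: a zero distribution perspective," *IEEE Trans. Signal Process.* 68, 2020; arXiv:1908.05423.

[8] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.* 43, 2004.

[9] F. Colonius, "Minimal bit rates and entropy for exponential stabilization," *SIAM J. Control Optim.* 50, 2012.

[10] Y. Peres, K. Simon and B. Solomyak, "Absolute continuity for random iterated function systems with overlaps," *J. London Math. Soc.* 74, 2006.

[11] T. Jordan, M. Pollicott and K. Simon, "Hausdorff dimension for randomly perturbed self affine attractors," *Comm. Math. Phys.* 270, 2007.

[12] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[13] L. Arnold, *Random Dynamical Systems*, Springer, 1998.

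[14] G. Atkinson, "Recurrence of co-cycles and random walks," *J. London Math. Soc.* 13, 1976.

[15] P. Mattila and R. D. Mauldin, "Measure and dimension functions: measurability and densities," *Math. Proc. Cambridge Philos. Soc.* 121, 1997.
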